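# The Price of Averaging in Non-convex Cross-Device Federated Learning under Hessian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Hessian similarity $\delta$, and given accurate gradient estimates, methods such as SPAM reach $\|\nabla f\|^2\le\varepsilon$ in $O(\delta F/\varepsilon)$ rounds without smoothness, where $F$ is the initial gap. They adopt the model of a single client, whereas deployed systems average many models. We determine what averaging costs.

First, averaging $B$ proximal points also converges without smoothness, but its worst-case round complexity is $\Theta(B^2\delta F/\varepsilon)$. Second, and this is the main result, no redesign removes the difficulty for large cohorts. If the server sees only population means of finite precision, or noisy sums, then $\tilde\Omega(LF/\varepsilon)$ rounds are necessary for $L$-smooth losses in high dimension. This holds for arbitrary local computation and arbitrary messages, even when the clients are so similar that each could solve the problem alone. For $\rho$-weakly convex objectives with $\delta\le\rho\le L$, the optimal dimension-free complexity with population means is $\tilde\Theta(\rho F/\varepsilon)$.

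## 1 Introduction

Cross-device federated learning is modeled by the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\mathrm E_{\xi\sim\mathcal D}[f_\xi(x)],$$
where $f_\xi$ is the possibly non-convex loss of client $\xi$. The scarce resource is the number of communication rounds.

**Similarity.** Gradient descent needs $O(LF/\varepsilon)$ rounds. Local training aims to replace the smoothness constant $L$ by the constant $\delta$ that measures how much the clients' Hessians differ. SPAM [1] achieves this even for $L=\infty$.

**Selection and averaging.** In SPAM, the next iterate is the proximal point of one client. The same paper studies an averaging variant, SPAM-PPA, but its guarantee requires a stepsize below $1/(4(L+\delta))$, which cancels the gain. This gap matters because secure aggregation is designed to keep individual updates from the server. Is the gap a weakness of the analysis, of the algorithm, or of averaging itself?

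**Agreement.** Similar clients may each know a good model and still fail to pick nearby ones. We show that reaching agreement through averages can cost as many rounds as gradient descent.

### 1.1 Prior work

**MIME, SABER and DANE+.** As discussed in [1], the analyses of MIME [2] and SABER [3] impose convexity-type conditions in order to average. DANE+ [4] selects one client in the non-convex case, and its authors leave standard averaging as a question for future work.

**Lower bounds for local methods.** The optimization term in the lower bound of [5] is $\delta F/\varepsilon$, which vanishes with $\delta$. Recent sharp results concern SCAFFOLD [6] and fixed averaging filters on quadratics [7].

**Rounds under privacy.** Lower bounds are known for gradient-type oracles [8, 9] and for arbitrary one-round protocols [10]. The latter paper raises the multi-round question for convex problems. Pointer chasing has been used to study interaction in local privacy [11]. These results do not address clients who all know the objective almost exactly.

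**Borrowed ideas.** Our Lyapunov function is related to the Moreau envelope analysis of [12]. Hypercontractivity was used to bound influences in [13] and to limit agreement between correlated sources in [14]. Our hard function uses two alternating copies of a computation, as in local-search reductions [15]. It also uses diagonally shifted sampling [16] and random Fourier features [17].

### 1.2 Contributions

- We remove smoothness from the analysis of proximal averaging and show that the resulting factor $B^2$ is tight.
- We prove a lower bound for all averaging protocols in which similarity enters only through logarithms.
- We match this bound, which shows that weak convexity is the parameter that governs averaging.

| Aggregation | Objective | Rounds | Source |
|---|---|---|---|
| One client | no smoothness | $O(\delta F/\varepsilon)$ | [1] |
| $B$ proximal points | $L$-smooth | $O((L+\delta)F/\varepsilon)$ | [1] |
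| $B$ proximal points | no smoothness | $\Theta(B^2\delta F/\varepsilon)$ | Section 3 |
| Any noisy sums | $L$-smooth | $\tilde\Omega(LF/\varepsilon)$ | Section 4 |
| Any population means | $\rho$-weakly convex, $\delta\le\rho\le L$ | $\tilde\Theta(\rho F/\varepsilon)$ | Section 4 |

*Table 1: Round complexities. The first three rows assume accurate gradient estimates.*

**Paper organization.** Section 2 fixes notation. Section 3 treats proximal averaging, Section 4 treats arbitrary protocols, and Section 5 concludes. The proofs are in the appendices.

## 2 Notation and assumptions

All losses are differentiable, $\mathrm E\nabla f_\xi=\nabla f$, and $f(x_0)-f_{\inf}\le F$. We write $h_\xi:=f_\xi-f$. A point is $\varepsilon$-stationary if $\|\nabla f(x)\|^2\le\varepsilon$. The function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such constants.

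**Assumption 1 (Bounded variance).** $\mathrm E\|\nabla h_\xi(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2 (Hessian similarity).** $\nabla h_\xi$ is $\delta$-Lipschitz for every $\xi$.

## 3 Averaging proximal points

We study SPAM-PPA with exact proximal steps taken by a fresh cohort. All clients break ties by the same measurable rule.

> **Algorithm 1.** Input: $x_0$, stepsize $\gamma$, cohort size $B$. For $k=0,1,\dots$:
> 1. The server forms an estimate $g_k$ of $\nabla f(x_k)$.
> 2. The server samples $B$ new independent clients.
> 3. Client $i$ returns $y_{k,i}\in\arg\min_y\{f_i(y)+\langle g_k-\nabla f_i(x_k),y\rangle+\frac1{2\gamma}\|y-x_k\|^2\}$.
> 4. The server sets $x_{k+1}=\frac1B\sum_i y_{k,i}$.

Without smoothness, $f(x_k)$ can be arbitrarily large. We therefore evaluate $f$ only at the clients' points. With $y_{-1,i}:=x_0$, define
$$V_k:=\frac1B\sum_i\Big(f(y_{k-1,i})+\frac{\|y_{k-1,i}-x_k\|^2}{2\gamma}\Big)-f_{\inf}.$$
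Put $e_k:=g_k-\nabla f(x_k)$, $S_k:=\frac1B\sum_i\|y_{k,i}-x_k\|^2$ and $S_{-1}:=0$.

**Proposition 3.1.** Under Assumption 2 and $\gamma\delta<1$,
$$V_{k+1}\le V_k-\frac{\|x_{k+1}-x_k\|^2}{4\gamma}+\gamma\|e_k\|^2+\frac\delta2(S_k+S_{k-1}).$$

**Theorem 3.2 (Averaging without smoothness).** Let Assumption 2 hold, and suppose that either

- (i) $\kappa=B$ and $\gamma\le1/(8B\delta)$, or
- (ii) $f$ is $\rho$-weakly convex, $\kappa=2$ and $\gamma\le1/(16(\rho+\delta))$.

Then
$$\frac1K\sum_{k<K}\mathrm E\|\nabla f(y_{k,1})\|^2\le\frac{24\kappa F}{\gamma K}+\frac{26\kappa}K\sum_{k<K}\mathrm E\|e_k\|^2 .$$

**Corollary 3.3.** If $\mathrm E\|e_k\|^2\le\varepsilon/(52\kappa)$, then $O(1+\min\{B^2\delta,\rho+\delta\}F/\varepsilon)$ rounds make the left-hand side at most $\varepsilon$.

Under Assumption 1, a large enough gradient cohort provides such estimates. The next result shows that larger averaging cohorts really are slower.

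**Theorem 3.4 (The factor $B^2$ is tight).** Let $B\ge4$, $0<\gamma\le1/(4\delta)$, $\varepsilon\le\delta F/2$ and $1\le K\le B^2\delta F/(16\varepsilon)$. There is a problem satisfying Assumptions 1 and 2, with $\sigma^2=\varepsilon$, on which Algorithm 1 fails even with $g_k=\nabla f(x_k)$. With probability at least $0.9$, none of the points $x_k,y_{k,i}$ with $k<K$ is $\varepsilon$-stationary.

These results are proved in Appendix A.

## 4 Arbitrary averaging protocols

**Definition 4.1 (Noisy-sum protocol).** There are $n$ independent clients from $\mathcal D$. Client $i$ knows its entire loss $f_i$ and has a private seed $\omega_i$. Let $Y_0$ be a public seed. In round $r=1,\dots,R$, everyone observes
$$Y_r=\sum_{i=1}^n\psi_{r,i}(Y_{<r},f_i,\omega_i)+\mathcal N(0,\nu^2I_M).$$
The maps $\psi_{r,i}$ are arbitrary measurable maps into the unit ball of $\mathbb R^M$, and $M$ is arbitrary. The server's output is a function of $Y_0,\dots,Y_R$.

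The definition covers clipped and noised model updates [18], with any local solver, server optimizer or client state. Partial participation corresponds to zero messages. Some imprecision is needed for a lower bound, since with $\nu=0$ one client could send its model while the others send zero.

**Theorem 4.2 (Main result).** Let $L,F,\varepsilon,\delta,\sigma,\nu>0$ and $n\ge1$. Put
$$X:=2+\frac{LF}\varepsilon+\frac L\delta+\frac\varepsilon{\sigma^2}+\frac1\nu+\log n,$$
and suppose that
$$1\le R\le\frac{c\,LF}{\varepsilon\log^{21}X}.$$
There are a dimension $d\le e^{LF/\varepsilon}$ and a point $x_0\in\mathbb R^d$ with the following property. For every $R$-round noisy-sum protocol there is a distribution $\mathcal D$ such that:

- every $f_\xi$ is $L$-smooth, and $f(x_0)-f_{\inf}\le F$;
- Assumption 2 holds, and $\|\nabla h_\xi(x)\|\le\sigma$ for all $\xi,x$;
- the output is $\varepsilon$-stationary with probability at most $0.1$.

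If $\sigma^2\le\varepsilon/4$, every client can find an $\varepsilon$-stationary point of $f$ by itself. Nor does the theorem reflect a shortage of clients. One may take $n=\lceil\exp((LF/\varepsilon)^2)\rceil$, which is superpolynomial in $d$, at the cost of a constant factor.

The large-cohort limit needs no added noise. A *mean protocol* chooses in each round a map $\psi$ into the unit ball of $\mathbb R^M$. It receives an arbitrary vector within distance $\tau\le1$ of $\mathrm E\,\psi(f_\xi)$. This is a vector form of statistical queries [19].

**Corollary 4.3 (Population means).** Define $X$ with $\log(M/\tau)$ in place of $1/\nu+\log n$. For $R$ as in Theorem 4.2, no $R$-round mean protocol succeeds with probability $1/2$ on all such problems and for all valid answers.

**Proposition 4.4 (Matching upper bound).** Let $f$ be $L$-smooth and $\rho$-weakly convex. Suppose that Assumption 2 holds and $\|\nabla h_\xi\|\le\sigma$. Put $\lambda=4(\rho+\delta)$. A mean protocol with $M=d$, and with $\tau$ inverse polynomial in the parameters and independent of $d$, finds an $\varepsilon$-stationary point in
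$$O\Big(\Big(1+\frac{\lambda F}\varepsilon\Big)\log\Big(2+\frac{(L+\lambda)^2F}{\lambda\varepsilon}\Big)\Big)\ \text{ rounds.}$$

This protocol is DANE [20] inside a proximal point loop, and we claim no novelty for it. Applying Corollary 4.3 with $\rho$ in place of $L$ gives the last row of Table 1.

### 4.1 The two ingredients

Fix integers $m,T\ge2$ and a finite alphabet $\mathcal A$, with a point $\pi(a)\in\mathbb R^m$ for each letter. A *table* $\mu$ assigns an entry $\mu_w\in\mathbb R^m$ to each word $w$ of length less than $T$. Let $\mathsf s(x):=m^{-1/2}(\sin x_1,\dots,\sin x_m)$.

The $t$-th letter of a word $a_1a_2\cdots$ is *correct* if
$$\|\pi(a_t)-\mathsf s(\mu_{a_1\cdots a_{t-1}})\|\le1/2 .$$
The *score* of a word is its number of correct letters.

A client with a slightly noisy table can find a word of high score when the alphabet is rich enough. But many letters are correct, and different choices lead to unrelated entries. The first ingredient says that each round yields only one correct letter.

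**Proposition 4.5 (Agreement).** Let all coordinates of $\mu,Z^1,\dots,Z^n$ be independent standard Gaussians, and let client $i$ hold $\mu+\eta Z^i$, where $0<\eta\le1$. Suppose $1\le R<T$ and
$$m\ge C\eta^{-2}T\big(\log(2n/\eta)+T^3/\nu^2\big).\tag{1}$$
Then an $R$-round noisy-sum protocol outputs a word of length $T$ and score above $R$ with probability at most $1/200$.

The second ingredient turns this task into smooth optimization.

**Proposition 4.6 (Embedding).** Let $J\ge C$ be an integer with $2^J\ge(10mT)^6$. There are an alphabet with $\log|\mathcal A|\lesssim mJ$, a dimension $d\le e^{CTJ}$, a point $x_0$, and smooth functions $\mathcal F_\mu\ge0$ on $\mathbb R^d$ such that:

- (a) $\mathcal F_\mu(x_0)\le2T$ and $\|\nabla^2\mathcal F_\mu\|\lesssim J^7$ everywhere.
- (b) If $\max_w\|\mu_w-\mu'_w\|\le\beta\sqrt m$, then the gradient and Hessian of $\mathcal F_\mu-\mathcal F_{\mu'}$ have norm $\lesssim TJ^4\beta$ everywhere.
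- (c) A randomized decoder that does not know $\mu$ turns any $x$ with $\|\nabla\mathcal F_\mu(x)\|\le J^{-7}$ into a word of score at least $T/2$, with probability at least $0.9$.

Appendix B proves Theorem 4.2, Corollary 4.3 and Proposition 4.4. Appendices C and D prove the two ingredients.

## 5 Conclusion

Selecting one client and averaging many are different computational resources. With selection, the number of rounds is governed by similarity. With large-cohort averaging, it is governed by weak convexity. Convexity-type conditions are therefore unavoidable in dimension-free analyses of such averaging that improve polynomially on gradient descent.

**Limitations and future work.** The dimension in Theorem 4.2 is exponential in the number of rounds. The theorem thus does not exclude faster rates that carry factors of $\log d$, and the case of polynomial dimension remains open. The exponent 21 is not optimized. Theorem 3.2 uses global proximal points and a fresh cohort. Theorem 3.4 concerns the iterates of Algorithm 1 with a constant stepsize.

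## A Convergence analysis for Algorithm 1

Up to a constant, client $i$ minimizes
$$f(y)+\langle e_k,y-x_k\rangle+D_i(y,x_k)+\frac{\|y-x_k\|^2}{2\gamma},\tag{2}$$
where $D_i(y,x):=h_i(y)-h_i(x)-\langle\nabla h_i(x),y-x\rangle$ satisfies $|D_i(y,x)|\le\frac\delta2\|y-x\|^2$. Hence a minimizer $y$ exists, and it satisfies
$$\nabla f(y)=-e_k-(\nabla h_i(y)-\nabla h_i(x_k))-(y-x_k)/\gamma.\tag{3}$$
Write $\Delta_k:=x_{k+1}-x_k$.

### A.1 Proof of Proposition 3.1

The value of (2) at $y_{k,i}$ is at most its average over the previous points $y_{k-1,1},\dots,y_{k-1,B}$. Those points have mean $x_k$, so their linear terms cancel. Their mean squared distance to $x_k$ is at most $S_{k-1}$. Averaging over $i$ gives
$$\frac1B\sum_if(y_{k,i})-f_{\inf}+\frac{S_k}{2\gamma}+\langle e_k,\Delta_k\rangle-\frac\delta2S_k\le V_k+\frac\delta2S_{k-1}.$$
The first three terms equal $V_{k+1}+\|\Delta_k\|^2/(2\gamma)$. Young's inequality finishes the proof. ∎

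### A.2 Proof of Theorem 3.2

We first show that $\mathrm ES_k\le\kappa\,\mathrm E\|\Delta_k\|^2$.

In case (i), the vectors $u_i=y_{k,i}-x_k$ are i.i.d. given $x_k,g_k$. Conditionally on these, $\mathrm E\|\Delta_k\|^2=\frac1B\mathrm E\|u_1\|^2+(1-\frac1B)\|\mathrm Eu_1\|^2$, which gives the claim.

In case (ii), the function (2) without $D_i$ is $\frac{15}{16\gamma}$-strongly convex. Call its minimizer $y^*$. Its gradient at $y_{k,i}$ has norm at most $\delta\|y_{k,i}-x_k\|$, so $\|y_{k,i}-y^*\|\le\frac1{15}\|y_{k,i}-x_k\|$. It follows that $\|y_{k,i}-y^*\|\le\frac1{14}\|y^*-x_k\|$, and hence $S_k\le(15/13)^2\|\Delta_k\|^2$.

In both cases $\delta\le1/(8\kappa\gamma)$. Summing Proposition 3.1, with $V_0\le F$ and $V_K\ge0$, gives
$$\sum_{k<K}\mathrm ES_k\le8\kappa\gamma\Big(F+\gamma\sum_{k<K}\mathrm E\|e_k\|^2\Big).$$
By (3), $\mathrm E\|\nabla f(y_{k,1})\|^2\le2\mathrm E\|e_k\|^2+3\mathrm ES_k/\gamma^2$. The theorem follows. Corollary 3.3 is obtained by taking the largest allowed stepsize. ∎

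### A.3 Proof of Theorem 3.4

**A finite problem.** Let $N=5(BK)^2$. Take orthonormal vectors $\mathbf 1_{t,j}$ with $0\le t<K$ and $j\in[N]$, and call $t$ the block. For a $B$-element set $A\subset[N]$, put $a_{t,A}=\frac1B\sum_{j\in A}\mathbf 1_{t,j}$. Let $\mathcal S_t$ consist of all points
$$a_{0,A_0}+\dots+a_{t-1,A_{t-1}}+\mathbf 1_{t,j}.$$
On $\mathcal S=\{0\}\cup\bigcup_t\mathcal S_t$, define $v(0)=1/\gamma$ and $v=-t\vartheta$ on $\mathcal S_t$, where $\vartheta:=\max\{0,\frac1{2\gamma B}-\frac\delta8\}$.

Let $\xi$ be uniform on $[N]$, and let $r_\xi(y)$ be the norm of the projection of $y$ onto $\operatorname{span}_t\mathbf 1_{t,\xi}$. Put $q_\xi=\frac\delta2r_\xi^2$ for $r_\xi\le2$, and $q_\xi=2\delta(r_\xi-1)$ otherwise. Then $h_\xi:=\mathrm Eq_\xi-q_\xi$ satisfies Assumption 2, and its gradient has variance at most $4\delta^2$. The function $\mathrm Eq_\xi$ is convex and $(\delta/N)$-smooth.

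Suppose $x=\sum_{s<k}a_{s,A_s}$ and $\xi\notin\bigcup_sA_s$. We claim that $y^\circ=x+\mathbf 1_{k,\xi}$ is the unique minimizer on $\mathcal S$ of
$$O(y)=v(y)+D_\xi(y,x)+\|y-x\|^2/(2\gamma).$$
Put $O_0=-k\vartheta+\frac1{2\gamma}-\frac\delta2$. Then $O(y^\circ)\le O_0+\frac\delta{2N}$, while $O(0)\ge1/\gamma$.

Consider any other $y\in\mathcal S_t$, with last index $j$. Every block contributes a nonnegative amount to $O-v$. Comparing block by block gives these lower bounds on $O(y)-O_0$:

- If $t>k$, the bound is $(t-k)\big(\frac1{2\gamma B}-\vartheta-\frac\delta{2B^2}\big)$.
- If $t=k$, it is $\delta/2$ when $j\ne\xi$, and $3\delta/B^2$ when an earlier block differs from that of $x$.
- If $t<k$ and $j=\xi$, it is $\frac1{2\gamma B}$.
- If $t<k$ and $j\neq\xi$, it is $\vartheta-\frac1{2\gamma B}+\frac\delta2\ge\frac{3\delta}8$.

Each bound is at least $\delta/B^2>\delta/(2N)$, which proves the claim.

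With probability at least $0.9$, all $BK$ sampled clients are distinct. Starting at $0$, the iterates on the finite problem are then $x_k=\sum_{s<k}a_{s,A_s}$, where $A_s$ is the cohort of round $s$.

**Smoothing.** Extend $v$ to a smooth function with the same infimum and with $\|\nabla v(0)\|\ge1/\gamma$. Let $w\ge0$ be smooth, vanish exactly on $\mathcal S$, and have nonzero gradient at the finitely many possible iterates $x_k$ with $k\ge1$. Take $f=v+\ell w$ and $f_\xi=f+h_\xi$.

The subproblems are coercive uniformly in $\ell$. By the claim and induction on $k$, the iterates converge to those of the finite problem as $\ell\to\infty$. For large $\ell$, every $x_k$ therefore has gradient norm at least $1/\gamma$. By (3), every $y_{k,i}$ has gradient norm above $1/(2\gamma)$.

**Scaling.** Replace $f_\xi$ by $s^2f_\xi(\cdot/s)$ with $s=2\gamma\sqrt\varepsilon$. All these gradient norms now exceed $\sqrt\varepsilon$, and the variance is at most $4\delta^2s^2\le\varepsilon$. Since $\vartheta>0$ forces $\gamma<4/(B\delta)$, the initial gap is at most
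$$s^2\Big(\frac1\gamma+K\vartheta\Big)\le\frac\varepsilon\delta+\frac{8\varepsilon K}{B^2\delta}\le F.\qquad∎$$

## B Complexity of averaging protocols

### B.1 Proof of Theorem 4.2

Set $T=4R\le X$ and $J=\lceil C'\log X\rceil$. Put
$$\beta=\frac c{XTJ^{11}},\qquad\eta=\frac{c\beta}{\sqrt{TJ}},$$
and let $m$ be the least integer satisfying (1). Then $m\le(XJ)^C$, so Proposition 4.6 applies when the constant $C'$ is large.

Let $C_1J^7$ be the Hessian bound in (a). Define
$$f^\mu(x)=a\,\mathcal F_\mu(x/\lambda),\qquad\lambda=\frac{2C_1J^{14}\sqrt\varepsilon}L,\qquad a=\frac{4C_1J^{21}\varepsilon}L,$$
and rescale $x_0$ accordingly. Each $f^\mu$ is nonnegative and $L$-smooth, and $f^\mu(x_0)\le2Ta\le F$. A gradient norm of $2\sqrt\varepsilon$ for $f^\mu$ corresponds to $J^{-7}$ for $\mathcal F_\mu$. Also $d\le e^{CTJ}\le e^{LF/\varepsilon}$.

Let $\mathcal D_\mu$ be the law of $f^{\mu+\eta Z}$ conditioned on $\max_w\eta\|Z_w\|\le\beta\sqrt m$. There are at most $e^{CTmJ}$ entries. By Gaussian concentration, the condition fails with probability at most $e^{-m}\le1/(100n)$.

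By (b), every loss in the support differs from $f^\mu$ by at most $\delta/2$ in Hessian and $\frac12\min\{\sigma,\sqrt\varepsilon\}$ in gradient. The same holds for their mean $f$. This proves the first two assertions. It also shows that every $\varepsilon$-stationary point of $f$ can be decoded by (c).

Now draw $\mu$ Gaussian. Removing the conditioning changes probabilities by at most $1/100$. The protocol followed by the decoder is then covered by Proposition 4.5, and $T/2>R$. The success probability, averaged over $\mu$, is thus at most $\frac1{100}+\frac1{200\cdot0.9}<0.1$. Some $\mu$ attains this bound. ∎

### B.2 Proof of Corollary 4.3

Answer each query by the noisy average of $B=\lceil100RM/\tau^2\rceil$ fresh clients, with $\nu=1$. The mean squared error is at most $1/B+M/B^2\le2/B$. Hence all answers are valid with probability at least $0.98$. Apply Theorem 4.2 with $n=RB$. ∎

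### B.3 Proof of Proposition 4.4

Given a center $z$ with $f(z)\le f(x_0)$, let $p$ minimize $f+\frac\lambda2\|\cdot-z\|^2$. Put $D=\|p-z\|$. Then $f(p)\le f(z)-\lambda D^2/2$, $\|\nabla f(p)\|=\lambda D$ and $D^2\le2F/\lambda$.

Starting at $x=z$, repeatedly query $g\approx\nabla f(x)$ and replace $x$ by the approximate mean of
$$y_\xi=\arg\min_y\{f_\xi(y)+\langle g-\nabla f_\xi(x),y\rangle+\tfrac\lambda2\|y-z\|^2\}.$$
This subproblem is $\frac{3\lambda}4$-strongly convex. Evaluating its gradient at $p$ gives
$$\|y_\xi-p\|\le\tfrac13\|x-p\|+\tfrac4{3\lambda}\|g-\nabla f(x)\|.$$
The messages $\nabla f_\xi(x)$ and $y_\xi-z$ are bounded polynomially in the parameters, so they can be normalized. With inverse polynomial $\tau$, the stated logarithmic number of steps gives a point $z^+$ within $e=\sqrt\varepsilon/(32(L+\lambda))$ of $p$.

If $\lambda\|z^+-z\|\le\sqrt\varepsilon/2$, then $z^+$ is $\varepsilon$-stationary and we stop. Otherwise $D\ge\sqrt\varepsilon/(4\lambda)$, and
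$$f(z^+)\le f(p)+\lambda De+Le^2/2\le f(z)-\varepsilon/(64\lambda).$$
We then move the center to $z^+$. This happens at most $64\lambda F/\varepsilon$ times. ∎

## C Proof of Proposition 4.5

We use three Gaussian inequalities. Here $Z,Z'$ are independent standard Gaussian vectors of any dimension, and $\iota>0$.

- **Pisier [21]:** $\mathrm E|u(Z)-\mathrm Eu(Z)|\le\sqrt{\pi/2}\;\mathrm E\|\nabla u(Z)\|$.
- **Nelson [22], after rescaling:** if $\bar u(x)=\mathrm Eu(x+\iota Z')$, then $\|\bar u(Z)\|_{L^{2+\iota^2}}\le\|u(Z+\iota Z')\|_{L^2}$.
- **Bessel:** $\nabla\bar u(x)=\mathrm E[u(x+\iota Z')Z']/\iota$, so $\|\nabla\bar u(x)\|^2\le\iota^{-2}\mathrm Eu(x+\iota Z')^2$.

**Resampling.** Let $\mathcal V_r$ be the set of table indices of score at least $r$. It is closed under extension of words, and the score of a word depends only on entries at its proper prefixes. Hence the event $\{\mathcal V_r=\mathcal V\}$ depends only on entries outside $\mathcal V$.

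Given $\mathcal V_r$ and the entries outside it, the entries inside it are therefore independent standard Gaussians. Let $\mu^{(r)}$ be obtained by redrawing them. This leaves $\mathcal V_r$ unchanged.

The sine of a standard Gaussian has variance above $0.43$. Clip the coordinates of $\sqrt m\,\pi(a)$ to $[-1,1]$ and apply Hoeffding's inequality. A fixed letter is then seen to be correct for a fresh entry with probability at most $e^{-m/250}$. A word of score above $r$ has a prefix in $\mathcal V_r$ followed by a correct letter. So for every fixed word $w$,
$$\Pr\big[w\text{ has score}>r\text{ under }\mu^{(r)}\ \big|\ \mu\big]\le Te^{-m/250}\le e^{-m/400}.\tag{4}$$

Put $\zeta^2=\nu^2/(R+1)$. Consider all $r$-round protocols with at most $n$ clients and noise variance $(r+1)\zeta^2$. Let $d_r$ be the supremum, over these protocols, of the total variation distance between $(\mu,Y_{\le r})$ and $(\mu^{(r)},Y_{\le r})$. In both pairs the transcript is generated from $\mu$.

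Clearly $d_0=0$. By (4), the success probability is at most $d_R+e^{-m/400}$. It remains to bound $d_r$ in terms of $d_{r-1}$.

**Removing one client.** Fix a client $i$. Split off a part of variance $\zeta^2$ from the noise of round $\ell$, and let $y_\ell$ be this part plus the client's message.

In the *null experiment*, the message is omitted, so the $y_\ell$ are independent $\mathcal N(0,\zeta^2I)$ vectors. Given all client data, the true law of $(Y,y)$ has density
$$\Lambda=\prod_{\ell\le r}\exp\Big(\frac{\langle y_\ell,\psi_{\ell,i}\rangle}{\zeta^2}-\frac{\|\psi_{\ell,i}\|^2}{2\zeta^2}\Big)$$
with respect to the null law. This density depends only on $U=(Y_{<r},y_{\le r})$ and on client $i$'s table and seed. If that table and seed are independent of $y$, successive conditioning in the null experiment gives
$$\mathrm E\Lambda^q\le\exp\big(rq(q-1)/(2\zeta^2)\big),\qquad q\ge1.\tag{5}$$

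Let $\Psi_U(\mu)$ be the average of $\Lambda$ over the table $\mu+\eta Z^i$ and the seed. Define
$$I(\mu,U)^2=\sum_{w\in\mathcal V_r(\mu)}\|\nabla_w\Psi_U(\mu)\|^2 .$$

Given the public seed, let $p(Y\mid\mu)$ be the density of the transcript. Replacing $\mu$ by $\mu^{(r)}$ averages $p$ over the entries in $\mathcal V_r$. Apply Pisier's inequality in these entries. By the product rule, $\nabla_\mu p$ is a sum of one term per client. The $i$-th term is the integral over $y$ of $\nabla\Psi_U$ against the null density. Therefore
$$d_r\le\sum_i\mathrm E_{\text{null for }i}\,I(\mu,U).\tag{6}$$

In the null experiment, $y$ can be treated as a public seed. Then $U$ is a function of the transcript of an $(r-1)$-round protocol with noise variance $r\zeta^2$. So, with $\mu'=\mu^{(r-1)}$, the laws of $(\mu,U)$ and $(\mu',U)$ are within $d_{r-1}$. Hölder's inequality with $q=R+1$ gives
$$\mathrm EI(\mu,U)\le\mathrm EI(\mu',U)+\|I(\mu,U)\|_{L^q}\,d_{r-1}^{1-1/q}.\tag{7}$$
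Bessel's inequality and (5) give $\|I(\mu,U)\|_{L^q}\le\eta^{-1}e^{T^3/\nu^2}$.

**Influence after resampling.** Put $\iota=\eta/\sqrt2$. Write $\Psi_U(x)=\mathrm E\tilde\Psi_U(x+\iota Z')$, where $\tilde\Psi_U$ is defined like $\Psi_U$ with $\iota$ in place of $\eta$. Then $\|\nabla_w\Psi_U(x)\|\le\mathrm E\|\nabla_w\tilde\Psi_U(x+\iota Z')\|$.

Condition on $(\mu,U)$, so that only the redrawn entries are random. By (4), the event $w\in\mathcal V_r(\mu')$ has probability at most $e^{-m/400}$. Apply Hölder's inequality to this event. Then use Nelson's inequality in the redrawn entries and Jensen's inequality in the others. Since $\iota^2/(2+\iota^2)\ge\eta^2/5$,
$$\mathrm E\big[\|\nabla_w\Psi_U(\mu')\|^2\,1_{w\in\mathcal V_r(\mu')}\big]\le e^{-\eta^2m/2000}\,\mathrm E\|\nabla_w\tilde\Psi_U(\mu'+\iota Z')\|^2 .$$
Sum over $w$ and remove the conditioning. Bessel's inequality and (5) now give
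$$\mathrm EI(\mu',U)\le2\eta^{-1}e^{T^3/\nu^2}\epsilon_0,\qquad\epsilon_0:=e^{-\eta^2m/4000}.$$

**Recursion.** With $A_0=2n\eta^{-1}e^{T^3/\nu^2}$, inequalities (6) and (7) give $d_r\le A_0(\epsilon_0+d_{r-1}^{1-1/q})$. By induction, $d_r\le(2A_0)^r\epsilon_0^{(1-1/q)^r}$. Since $(1-1/q)^R\ge1/e$, condition (1) makes $d_R+e^{-m/400}\le1/200$. ∎

## D Proof of Proposition 4.6

The construction has three parts. A *latch* magnifies a vector by $2^J$, so that later stages can read its fine position without large derivatives. A *tree of shifted grids* rounds this position to a letter. A periodic *clock* keeps the gradient large unless most stages are correct.

Fix a smooth step function $H$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $H'>0$ in between. Then $H'\lesssim\sqrt H$. Put $\bar H(x)=\int_0^xH$.

Fix a smooth nondecreasing $\varphi$ with $\varphi(x)=x/100$ on $[0,64]$ and $\varphi=1$ on $[121,\infty)$. For a small universal constant $c_0$, define the gate $G(x)=1-H(x/c_0-1)$. Finally, $[\theta]$ denotes the distance from $\theta$ to $8T\mathbb Z$.

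### D.1 Construction

**The latch.** A *register* is $z=(y_0,\dots,y_J)\in\mathbb R^m\times(\mathbb R^N)^J$, with $N\lesssim m^6J$. We call the $y_j$ its blocks. The following lemma is proved in Appendix E.

**Lemma D.1.** There is a smooth function $P(\theta,z)\in[0,J]$, $8T$-periodic in $\theta$, whose derivatives of orders 1 and 2 are $\lesssim J^2$. It has the following properties.

1. $P=0$ for $[\theta]\le1/4$. For $[\theta]\ge1/2$, it equals a function $P_\infty(z)$. Some register with all blocks of norm at most 1 has $P=0$ for all $\theta$.
2. If $\|y_j\|>6$, then $\langle\nabla_{y_j}P,y_j\rangle\ge0$, and for $j\ge1$ also $P_\infty>3c_0$. If $\|y_j\|>12$, then $\nabla_{y_j}P=0$.
3. Suppose all blocks have norm at most 7 and $b:=\|\nabla_zP\|\le c/J$. If $[\theta]\ge1/2$, then $P\lesssim Jb^2$. For every $\theta$, with $b':=\|\nabla_{(y_1,\dots,y_J)}P\|$,
$$P\lesssim Jb^2+b',\qquad|\partial_\theta P|\lesssim J\sqrt{b'}.$$
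4. On $\{P_\infty<3c_0\}$ there is a smooth *address* $a(z)\in\mathbb R^m$ with $\|a\|\le2$, whose first two derivatives are $\lesssim2^{-J}$. It vanishes if $\|y_0\|\ge2$. If $\|y_0\|\le1.4$, then $\|a-y_0\|\le1/20$.

**Rounding.** Let $Q=100mT$ and $h=1/(10\sqrt m)$. A letter is a pair $(\ell,k)$, with a shift $\ell\in\{0,\dots,Q-1\}$ and a cell $k\in\mathbb Z^m$, where $\|k\|_\infty\le2/h+3$. Its point is $\pi(\ell,k)=h\big(k+\frac\ell Q(1,\dots,1)\big)$. Its weight at an address $a$ is
$$\kappa_{\ell,k}(a)=\prod_{j=1}^m\Big(H\big(Qx_j+\tfrac12\big)-H\big(Q(x_j-1)+\tfrac12\big)\Big),\qquad x=\frac{a-\pi(\ell,k)}h .$$

For each shift, the weights are nonnegative and sum to 1. Call the shift *clean* at $a$ if one weight equals 1. The corresponding letter then satisfies $\|\pi(\ell,k)-a\|\le0.1$. Each coordinate of $a$ spoils at most one shift, so at most $m$ shifts are not clean.

For a *path* $\ell=(\ell_1,\dots,\ell_T)$ and registers $z_t=(y_{t,0},\dots,y_{t,J})$, define targets and errors by
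$$u_t=\sum_{k_1,\dots,k_{t-1}}\Big(\prod_{i<t}\kappa_{\ell_i,k_i}(a(z_i))\Big)\,\mathsf s\big(\mu_{(\ell_1,k_1)\cdots(\ell_{t-1},k_{t-1})}\big),$$
$$U_t=1-G\Big(\sum_{i<t}P_\infty(z_i)\Big)\Big(1-\varphi(\|y_{t,0}-u_t\|^2)\Big).$$
The addresses are defined on a neighborhood of the support of the gate. So $U_t\in[0,1]$ is smooth everywhere.

We have $\|u_t\|\le1$. A partial derivative of order at most 2 of the product weights, in the at most $mT$ address coordinates, has total absolute mass $\lesssim(Q/h)^2$. The first two derivatives of $u_t$ in the registers are therefore $\lesssim(mTQ/h)^22^{-J}\le T^{-2}$.

**The clock.** Define $8T$-periodic functions by setting, for $\theta\in[0,8T]$,
$$W_t(\theta)=\Big(1+T^2\sin^2\frac{\pi(\theta-t)}{8T}\Big)^{1/2},\qquad s_t=\sqrt{W_t},$$
$$\alpha_t(\theta)=H\big(2(\theta-t)+\tfrac12\big)\Big(1-H\Big(\frac{\theta-2T}{5T}\Big)\Big).$$
Thus the weights $\alpha_t$ are switched on one at a time and later decrease together. Direct computation gives $W_t\asymp1+[\theta-t]$ and
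$$|W_t'|\lesssim1,\quad|W_t''|\lesssim W_t^{-1},\quad|s_t'|\lesssim s_t^{-1},\quad|s_t''|\lesssim s_t^{-3},$$
$$\sum_tW_t^{-1}\lesssim J,\qquad\sum_t(|\alpha_t'|+|\alpha_t''|)\lesssim1,\qquad\sum_{t\ge i}\alpha_t\lesssim W_i.\tag{8}$$
The energy of a path is
$$\mathcal E_\ell(\theta,z)=\sum_{t=1}^T\Big(J^3W_t(\theta)P(\theta-t,z_t)+\alpha_t(\theta)U_t\Big).$$

**The tree.** Attach a register-sized variable $x_v$ to each node $v\in\{0,\dots,Q-1\}^{t-1}$, for $1\le t\le T$. A path visits the nodes $v_t=(\ell_1,\dots,\ell_{t-1})$. Put
$$Z_t=Q^{(t-1)/2}x_{v_t},\qquad z_t=Z_t/s_t(\theta).$$
For a uniformly random path, $\|x\|^2=\mathrm E_\ell\sum_t\|Z_t\|^2$. Finally define
$$\mathcal H(\theta,x)=\mathrm E_\ell\Big[\mathcal E_\ell(\theta,z)+\sum_{t,j}\bar H\big(\|Z_{t,j}\|-6s_t(\theta)\big)\Big],$$
$$\mathcal F_\mu(\theta,x,x')=\mathcal H(\theta,x)+\mathcal H(\theta+4T,x').$$
We call the terms involving $\bar H$ the *confinement*. The bounds on $|\mathcal A|$ and $d$ are immediate. For $x_0$, take $\theta=0$ and make every $z_t$ the register of Lemma D.1(1). Then $\mathcal F_\mu(x_0)\le2T$.

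### D.2 Proof of (a) and (b)

By the normalization of the tree, it suffices to bound the derivatives for one path. We differentiate along a line with $\dot\theta^2+\sum_t\|\dot Z_t\|^2\le1$.

The energy is locally independent of blocks of norm above 12, so we omit those blocks from $\dot z_t$ and $\ddot z_t$. Put $D_t=\|\dot Z_t\|+\sqrt J/s_t$. Differentiating $z_t=Z_t/s_t$ and using (8) gives
$$\|\dot z_t\|^2+\|\ddot z_t\|\lesssim D_t^2/W_t,\qquad W_t^{-1}+\|\dot z_t\|\lesssim D_t^2,\qquad\sum_tD_t^2\lesssim J^2 .$$

The function $P(\theta-t,\cdot)$ varies with $\theta$ only where $W_t\asymp1$. Hence the second derivative of $W_tP$ is $\lesssim J^2D_t^2$, and the latches contribute $\lesssim J^7$. The confinement contributes $\lesssim\sum_tD_t^2\lesssim J^2$.

Since $P_\infty\ge0$ has Hessian $\lesssim J^2$, we have $\|\nabla P_\infty\|^2\lesssim J^2P_\infty$. On the support of the gate, $\sum_{i<t}P_\infty(z_i)$ therefore has gradient $\lesssim J$. Its Hessian is block diagonal and $\lesssim J^2$. So the first two derivatives of $U_t$ in $(z_1,\dots,z_t)$ are $\lesssim J^2$.

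By (8), the second derivative of $\sum_t\alpha_tU_t$ is
$$\lesssim J^3+J^2\sum_i\Big(\sum_{t\ge i}\alpha_t\Big)\frac{D_i^2}{W_i}\lesssim J^4.$$
This proves (a).

For (b), changing the table changes $u_t$ and its first two derivatives by $O(\beta)$. It thus changes $U_t$ and its first two derivatives by $O(J^2\beta)$. The same computation bounds the change in the Hessian by $O(J^4\beta)$ and the change in the gradient by $O(TJ^3\beta)$. ∎

### D.3 Proof of (c)

Suppose $\|\nabla_x\mathcal H(\theta,x)\|\le J^{-7}$, with $\theta\in[0,8T]$. The key estimate is
$$\partial_\theta\mathcal H\le\frac CJ-\frac cT\,1_{\theta\in[2.5T,\,6.5T]}\;\mathrm E_\ell\sum_tU_t.\tag{9}$$

For a node $v$ at stage $t$, average the $Z_t$-gradient of energy plus confinement over the paths through $v$. Let $e_v$ be the norm of this average. Then $\mathrm E_\ell\sum_te_{v_t}^2\le J^{-14}$. Call $v$ *calm* if $e_v\le1/2$. The expected number of non-calm nodes on a path is at most $4J^{-14}$.

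**Step 1: confinement and rescaling.** If the confinement acts on a block, that block has norm above 6. By Lemma D.1(2, 4) and $\|u_t\|\le1$, the energy gradient in this block then has a nonnegative radial component. So the averaged energy gradient and the confinement gradient each have norm at most $e_v$. In particular, all blocks of a calm node have norm at most 7.

The energy gradient vanishes on blocks of norm above 12. Writing $\partial_\theta\mathcal E_\ell$ for the derivative at fixed $z$, the chain rule gives
$$|\partial_\theta\mathcal H-\mathrm E_\ell\,\partial_\theta\mathcal E_\ell|\lesssim\sqrt J\,\mathrm E_\ell\sum_t|s_t'|e_{v_t}\lesssim J^{-6}.$$

**Step 2: the latches.** A later weight $\alpha_{t'}$, with $t'>t$, is nonzero only if $[\theta-t]\ge3/4$. In that case $P(\theta-t,\cdot)=P_\infty$. The averaged $z_t$-gradient of the energy at $v$ therefore has the form
$$(J^3W_t+\lambda_v)\nabla_zP(\theta-t,z_t)+O(1),\qquad\lambda_v\ge0.$$
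Here $\lambda_v$ comes from the later gates. The remainder comes from $U_t$ and the later targets. If $[\theta-t]<1/2$, the remainder acts only on $y_{t,0}$.

This vector has norm at most $s_te_v$. At a calm node, Lemma D.1(3) thus applies with $b\lesssim J^{-3}/s_t$. If $[\theta-t]\ge1/2$, we get
$$P_\infty(z_t)\lesssim J^{-5}/W_t,\qquad|\partial_\theta(J^3W_tP)|\lesssim J^{-2}/W_t.\tag{10}$$

At most one stage has $[\theta-t]<1/2$. At a calm node of that stage, $b'\lesssim e_v/J^3$, so
$$|\partial_\theta(J^3W_tP)|\lesssim J^{-2}+J^{5/2}\sqrt{e_v}.$$
At non-calm nodes this derivative is $\lesssim J^4$. Using (8) and $\mathrm E_\ell\sqrt{e_{v_t}}\le J^{-7/2}$, all latches together contribute $O(1/J)$ in expectation.

**Step 3: the weights.** We have $\alpha_t'>0$ only if $|\theta-t|<1/4$. Then the latch of stage $t$ and all later weights vanish.

On a path of calm nodes, (10) shows that the gate in $U_t$ equals 1. The energy gradient in $y_{t,0}$ is then $\alpha_t(y_{t,0}-u_t)/50$, which is determined by $v_t$. Hence $\alpha_t\|y_{t,0}-u_t\|\lesssim e_{v_t}$, and
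$$\alpha_t'U_t\lesssim\sqrt{\alpha_t}\,\|y_{t,0}-u_t\|^2\lesssim\sqrt{e_{v_t}}.$$
On other paths, $\alpha_t'U_t\lesssim1$. Increasing weights therefore contribute $O(1/J)$.

All remaining terms $\alpha_t'U_t$ are nonpositive. On $[2.5T,6.5T]$ we have $\alpha_t'\le-c/T$ for every $t$. This proves (9).

**Step 4: decoding.** Suppose $\|\nabla\mathcal F_\mu\|\le J^{-7}$. One of $\theta$ and $\theta+4T$ lies in $[2.5T,6.5T]$ modulo $8T$. Adding (9) for the two copies shows that this copy has $\mathrm E_\ell\sum_tU_t\lesssim T/J$.

The decoder draws a uniform path in this copy. At stage $t$, it outputs the letter with shift $\ell_t$ and largest weight at $a(z_t)$. It uses $a=0$ where the address is undefined.

The shift $\ell_t$ is independent of $v_t$, so all shifts are clean with probability at least $1-Tm/Q=0.99$. For large $J$, the following therefore hold together with probability at least $0.9$:

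- all shifts on the path are clean;
- all nodes on the path are calm;
- at least $T/2$ stages have $U_t\le10^{-4}$.

On this event, (10) makes every gate equal to 1, and $u_t=\mathsf s(\mu_w)$ for the decoded prefix $w$. A stage with $U_t\le10^{-4}$ has $\|y_{t,0}-u_t\|\le0.1$. Its letter lies within $0.1+0.05+0.1<1/2$ of $u_t$, so it is correct. ∎

## E Proofs of the technical lemmas

### E.1 A bounded encoding

**Lemma E.1.** For some $N\lesssim m^6J$, there is a smooth map $E$ from $\mathbb R^m$ to the unit sphere of $\mathbb R^N$ with these properties. Its first three derivatives are $\lesssim1$, $\|DE(p)v\|\ge\|v\|/2$, and
$$\|E(p)-E(p')\|\ge c\min\{1,\|p-p'\|\}\quad\text{whenever }\|p-p'\|\le2^{J+5}.$$

*Proof.* Take $E(p)=\sqrt{2/N}\,(\cos\langle\omega_i,p\rangle,\sin\langle\omega_i,p\rangle)_{i\le N/2}$, with independent standard Gaussian vectors $\omega_i$. Then $\|D^jE(p)[v,\dots,v]\|^2$ is the empirical mean of $\langle\omega_i,v\rangle^{2j}$.

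Let $N\ge Cm^6J$. By Chebyshev's inequality, with probability at least $0.9$ the empirical moment tensors of orders 2, 4 and 6 are within $0.1$ of their means in Frobenius norm. This gives the derivative bounds. Taylor's formula then gives the separation for $\|p-p'\|\le0.4$.

For larger distances, $\langle E(p),E(p+v)\rangle$ is the empirical mean of $\cos\langle\omega_i,v\rangle$. Its expectation is $e^{-\|v\|^2/2}<0.93$, and it is $1.1$-Lipschitz in $v$ on the event above. Apply Hoeffding's inequality on a $0.01$-net of size $e^{CmJ}$. With probability at least $0.9$, the deviations on the net are at most $0.01$. On both events, the inner product is below $0.96$ throughout the required range. ∎

For a small constant $c_1$, let $\mathcal T$ be the open $c_1$-neighborhood of $E(\{\|p\|\le2^{J+3}\})$. For $y\in\mathcal T$, let $\Pi(y)$ minimize $\frac12\|E(p)-y\|^2$ over $\|p\|\le2^{J+4}$.

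By separation, all candidates lie in a ball of radius $O(c_1)$. On that ball the Hessian is at least $I/8$, so the minimizer is unique. By the implicit function theorem, $\Pi$ is smooth and its first two derivatives are $\lesssim1$. Also $\Pi(E(p))=p$ for $\|p\|\le2^{J+3}$.

We choose $c_0$ so that $\sqrt{c_0}$ is much smaller than $c_1$.

### E.2 Proof of Lemma D.1

**Definition.** Let $\varrho_j=2+2^{j+1}$, so that $2\varrho_j=\varrho_{j+1}+2$. Let $\chi(y)=1-H(8\|y-E(\Pi y)\|^2/c_1^2-1)$. For $0\le j<J$, define
$$\Phi_j(y)=\chi(y)\,\big(1-H(\|\Pi y\|-\varrho_j)\big)\,E(2\Pi y).$$
For $j=0$, read $\Pi=\mathrm{id}$ and $\chi=1$. For $j\ge1$, the support is a compact subset of $\mathcal T$, and we extend by zero. Each $\Phi_j$ has norm at most 1, and its first two derivatives are $\lesssim1$.

For $1\le j\le J$, put
$$r_j=y_j-\Phi_{j-1}(y_{j-1}),\qquad q_j=\varphi(\|r_j\|^2),\qquad\Sigma_j=q_1+\dots+q_j,$$
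with $\Sigma_0=0$. Let $w_j(\theta)=H\big(4J([\theta]-\frac14)-j+1\big)$, and define
$$P(\theta,z)=\sum_{j=1}^Jw_j(\theta)\big(1-G(\Sigma_{j-1})(1-q_j)\big).$$

The weights are nonincreasing in $j$, and at most one lies strictly between 0 and 1. Each $\Sigma_j$ has gradient $\lesssim\sqrt J$ and Hessian $\lesssim1$. This gives the stated derivative bounds. Moreover, $P_\infty\ge\Sigma_J$, and
$$\lambda_j:=\frac{\partial P}{\partial q_j}=w_jG(\Sigma_{j-1})+\sum_{i>j}w_i|G'(\Sigma_{i-1})|(1-q_i)\ge0 .$$

**Properties 1 and 2.** The register $(0,E(0),\dots,E(0))$ has zero residuals, and the rest of property 1 follows from the definition of $w_j$. If $\|y_j\|>6$, then $\Phi_j$ (when present) vanishes near $y_j$. So $P$ depends on $y_j$ only through $q_j$, or not at all when $j=0$. Property 2 follows.

**Property 4.** Let $\Sigma_J<3c_0$ and $\|y_0\|<1.9$. By induction, all cutoffs equal 1, and $p_j:=\Pi y_j$ satisfies $p_j=2p_{j-1}+O(\sqrt{c_0})$. Thus $\bar p:=2^{-J}\Pi y_J$ is within $1/20$ of $y_0$. Set $a=(1-H(10\|\bar p\|-15))\bar p$. This vanishes for $\|y_0\|\ge1.65$, so it extends smoothly by zero.

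**Property 3.** Put $\mathsf F_j=\lambda_jr_j/50$, with $\mathsf F_0=\mathsf F_{J+1}=0$. Since $\|r_j\|\le8$,
$$\nabla_{y_j}P=\mathsf F_j-D\Phi_j(y_j)^\top\mathsf F_{j+1},\tag{11}$$
where the last term is absent for $j=J$. We claim that $\|\mathsf F_j\|\lesssim b$ for all $j$.

Let $j_1\le J$ be the largest index with $\Sigma_{j_1-1}<2c_0$. Then $\mathsf F_j=0$ for $j>j_1$, and $\|r_j\|\lesssim\sqrt{c_0}$ for $1\le j<j_1$.

Starting from $p_0=y_0$, follow $p_j=\Pi y_j$ until the first index $j_0<j_1$ with $\|p_{j_0}\|>\varrho_{j_0}$. If there is none, put $j_0=j_1$. For $j<j_0$, the cutoffs in $\Phi_j$ equal 1 at $y_j$ and have zero derivative there.

*Indices $j\ge j_0$.* Suppose $j_0+1<j_1$. Then $y_{j_0+1}$ is within $O(\sqrt{c_0})$ of $tE(2p_{j_0})$ for some $t\in[0,1]$. If it lies in $\mathcal T$, then $t=1-O(c_1)$. In that case $\|p_{j_0}\|\le\varrho_{j_0}+1$, and separation gives
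$$\|\Pi y_{j_0+1}\|>2\varrho_{j_0}-1=\varrho_{j_0+1}+1.$$
So $\Phi_{j_0+1}$ vanishes near $y_{j_0+1}$, whether or not this point lies in $\mathcal T$.

The subsequent blocks before $j_1$ are then close to 0 and lie outside $\mathcal T$. Hence $D\Phi_j(y_j)=0$ for $j_0<j<j_1$. By (11), $\|\mathsf F_j\|\le b$ for all $j>j_0$, and then $\|\mathsf F_{j_0}\|\lesssim b$.

*Indices $j<j_0$.* For $1\le j\le j_0$, put $v_j=2DE(2p_{j-1})^\top\mathsf F_j$. By (11), $\|v_1\|\le b$, and
$$\mathsf F_j=D\Pi(y_j)^\top v_{j+1}+O(b),\qquad1\le j<j_0.$$
Since $\Pi\circ E=\mathrm{id}$, the matrix $D\Pi(y_j)DE(2p_{j-1})$ is within $O(\|r_j\|)\le1/4$ of the identity. Multiplying the last equation by $DE(2p_{j-1})^\top$ gives
$$\|v_{j+1}\|\le\tfrac23\|v_j\|+O(b).$$
So all $v_j$ and $\mathsf F_j$ are $O(b)$, which proves the claim.

Now proceed upward through the indices with $w_j=1$. If $\Sigma_{j-1}\le c_0$, then $\lambda_j\ge1$, so $\|r_j\|\lesssim b$. Consequently $\Sigma_j\le CJb^2\le c_0$, and the induction continues. These indices contribute $O(Jb^2)$ to $P$.

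If the next index has $0<w_j<1$, then its gate equals 1 and $\mathsf F_{j+1}=0$. By (11), $w_j\|r_j\|\lesssim b'$. Its contribution to $P$ is therefore $w_jq_j\lesssim b'$. Finally,
$$|\partial_\theta P|=|w_j'|q_j\lesssim J\sqrt{w_j}\,\|r_j\|^2\lesssim J\sqrt{b'}.\qquad∎$$
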